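\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2}\par\smallskip}
\numberwithin{equation}{section}

\title{A Short Proof of Hosoya's Uniqueness Theorem for the Hamilton--Jacobi--Bellman Equation in Economic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-sector growth models with concave utility and technology, in which utility has a CRRA upper bound compatible with discounting and the marginal product of capital near zero is uniformly larger than the discount rate. Under additional smoothness conditions, Hosoya proved that the value function is the only increasing and concave viscosity solution to the Hamilton--Jacobi--Bellman equation that satisfies a growth condition. We give a short, self-contained proof of both the existence and the uniqueness parts of this theorem. Uniqueness is obtained by comparing one-sided derivatives at a single maximum point, and no optimal path is constructed. The smoothness conditions and the Inada conditions on utility are not needed.
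\end{abstract}

\section{Introduction}
The capital accumulation model of Ramsey \cite{RA}, Cass \cite{CA}, and Koopmans \cite{KO} is the starting point of much of modern macroeconomics, and its continuous-time descendants are routinely studied through the Hamilton--Jacobi--Bellman (HJB) equation; see, for example, Achdou et al.\ \cite{AHLLM}. This practice presupposes that the equation identifies the value function. For bounded Lipschitz data, the theory of viscosity solutions guarantees this (Crandall and Lions \cite{CL}, Bardi and Capuzzo-Dolcetta \cite{BCD}). In growth models, however, utility and consumption are typically unbounded, the technology need not be Lipschitz at zero, and no boundary value is prescribed.

Hosoya \cite{HOA,HOB} showed by examples that the identification can then fail, and restored it in \cite{HOA} for a class of technologies that are smooth in consumption. Later, Hosoya \cite{H} admitted the kinks created by fiscal policy rules. His main theorem \cite[Theorem 2]{H} says that, under his Assumptions 1--6, the value function is the unique viscosity solution among the increasing and concave functions that satisfy a growth condition.

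The proof in \cite{H}, which is the only one known to us, is long. Its existence part takes three propositions from \cite{HOA} and solves an auxiliary control problem. Its uniqueness part builds a trajectory of a differential inclusion from each candidate solution. This involves measurable selections, Zorn's lemma, and a delicate second-order estimate, based on Alexandrov's theorem, that keeps the trajectory away from zero.

Our aim is to prove the whole theorem by elementary means. For existence (Theorem \ref{T1}), we allow capital to be thrown away. The value function is unaffected, and all the paths we need become line segments, concatenations, or convex combinations. For uniqueness (Theorem \ref{T2}), we subtract the HJB equation at two nearby points and find that net investment is positive when capital is small. We then maximize the discounted difference of two solutions and reach a contradiction at the maximum point. Our Assumptions A--E follow from Assumptions 1--6 of \cite{H} and contain no differentiability requirement. The proofs use no result from \cite{HOA,HOB,H}.

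Section 2 sets up the model, and Section 3 contains the proof. Section 4 gives two examples. Section 5 identifies the ideas taken from earlier work, and Section 6 concludes.

\section{Model and Definitions}
\subsection{Model}
We write $\R_+=[0,\infty[$ and $\R_{++}=\,]0,\infty[$, and `increasing' always means strictly increasing. Given an initial capital stock $\bar k>0$, the problem is
\begin{align}
\max~~~~~&J(k,c)=\int_0^\infty e^{-\rho t}u(c(t),k(t))\,dt\nonumber\\
\mbox{subject to }~&c(\cdot)\in W,\quad k:\R_+\to\R_+\mbox{ locally absolutely continuous},\label{MODEL}\\
&\dot k(t)=F(k(t),c(t))\mbox{ a.e.},\quad k(0)=\bar k.\nonumber
\end{align}
Among the measurable functions $c:\R_+\to\R_+$, the locally integrable ones form the set $W_1$ and the locally bounded ones form the set $W_2$.

\begin{ass}
The discount rate $\rho$ is positive, and $W\in\{W_1,W_2\}$.
\end{ass}

\begin{ass}
The function $u:\R_+^2\to\R\cup\{-\infty\}$ is continuous, concave, and nondecreasing. On $\R_{++}^2$ it is increasing in $c$, and hence finite.
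\end{ass}

\begin{ass}
The function $F:\R_+^2\to\R$ is continuous, concave, and nonincreasing in $c$. Also, $F(0,0)=0$, and $F(k,0)>0$ for some $k>0$.
\end{ass}

These three assumptions are contained in Assumptions 1, 2, and 3 of \cite{H}, respectively. By concavity, $F(k,0)>0$ for all sufficiently small $k>0$.

\subsection{Admissibility and the Value Function}
A pair $(k,c)$ is \textbf{admissible} from $\bar k$ if it meets the constraints in (\ref{MODEL}) and $J(k,c)$ exists as a Lebesgue integral, possibly infinite. The \textbf{value function} $\bar V(\bar k)$ is the supremum of $J$ over these pairs.

We call $(k,c)$ a \textbf{relaxed pair} from $\bar k$ if $c:\R_+\to\R_+$ is measurable, $k:\R_+\to\R_+$ is locally absolutely continuous (locally Lipschitz if $W=W_2$), and
\[\dot k(t)\le F(k(t),c(t))\mbox{ a.e.},\quad k(0)=\bar k.\]
Every admissible pair is relaxed. Time shifts and concatenations of relaxed pairs are relaxed, and so are convex combinations, because $F$ is concave.

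\subsection{HJB Equation}
The HJB equation on $\R_{++}$ is
\begin{equation}\label{HJB}
\rho V(k)=H(k,V'(k)),\quad\mbox{where}\quad H(k,p)=\sup_{c\ge0}\{pF(k,c)+u(c,k)\}.
\end{equation}
A $C^1$ function $\varphi$ \textbf{touches} $V$ from below (above) at $k$ if $\varphi(k)=V(k)$ and $\varphi\le V$ ($\varphi\ge V$) near $k$. Following the convention of \cite{H}, we call a continuous function $V:\R_{++}\to\R$
\begin{itemize}
\item a \textbf{subsolution} if $H(k,\varphi'(k))\le\rho V(k)$ whenever $\varphi$ touches $V$ from below at $k$;
\item a \textbf{supersolution} if $H(k,\varphi'(k))\ge\rho V(k)$ whenever $\varphi$ touches $V$ from above at $k$;
\item a \textbf{viscosity solution} if it is both.
\end{itemize}

\subsection{Subdifferentials and One-Sided Derivatives}
For a concave function $G$, let $\partial G(x)$ be the set of all $p$ such that $G(y)\le G(x)+p\cdot(y-x)$ throughout the domain of $G$. We use the following textbook facts \cite[Sections 10, 23, 24]{ROC}. A concave function $V:\R_{++}\to\R$ is locally Lipschitz, it has right and left derivatives $D_+V\le D_-V$, and $\partial V(k)=[D_+V(k),D_-V(k)]$. The function $D_+V$ is nonincreasing and right-continuous, and it is positive if $V$ is increasing.

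If $\varphi$ touches such a $V$ from above at $k$, then $\varphi'(k)\in\partial V(k)$. If it touches from below, then $D_-V(k)\le\varphi'(k)\le D_+V(k)$, so $V'(k)$ exists and equals $\varphi'(k)$.

\subsection{Pure Accumulation Path}
The function $F(\cdot,0)$ is locally Lipschitz on $\R_{++}$, positive for small $k>0$, and bounded above by an affine function. Hence $\dot k=F(k,0)$, $k(0)=\bar k>0$, has a unique solution $k^+(t,\bar k)$ on $\R_+$, called the \textbf{pure accumulation path}. It is $C^1$ in $t$, and $\inf_{t\ge 0}k^+(t,\bar k)>0$. As in \cite{H}, $\mathscr V$ denotes the set of increasing and concave functions $V:\R_{++}\to\R$ that obey the \textbf{growth condition}
\begin{equation}\label{GC}
\lim_{t\to\infty}e^{-\rho t}V(k^+(t,\bar k))=0\quad\mbox{for every }\bar k>0.
\end{equation}

\section{Results}
\subsection{Basic Lemmas}
Let $u_\theta(x)=\int_1^xs^{-\theta}ds$ be the constant relative risk aversion (CRRA) function. The next condition is Assumption 5 of \cite{H}.

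\begin{ass}
For some $k^*,\gamma,\delta,\theta,a>0$, some $c^*,b\ge0$, and some $C\in\R$, we have $(\gamma,-\delta)\in\partial F(k^*,c^*)$, $(1-\theta)\gamma<\rho$, and
\[u(c,k)\le au_\theta(c)+bu_\theta(k)+C\quad\mbox{on }\R^2_{++}.\]
\end{ass}

Fix $\alpha\in\,]0,1[$ with $\alpha\ge1-\theta$ and $\alpha\gamma<\rho$. Since $s^{-\theta}\le s^{\alpha-1}$ for $s\ge1$, we have $u_\theta(x)\le x^\alpha/\alpha$ for all $x>0$. Therefore, for sufficiently large $\beta\ge1$ and $M>0$,
\begin{equation}\label{BD}
F(k,c)\le\gamma(k+\beta)-\delta c,\qquad u(c,k)\le M(k+\beta+c)^\alpha\qquad\mbox{on }\R_+^2.
\end{equation}
We use Assumption D only in this form.

\begin{lem}\label{L1}
Under Assumptions A--D, $H$ is finite and continuous on $\R^2_{++}$, and the supremum defining it is attained there.
\end{lem}

\begin{proof}
Let $g(k,p,c)=pF(k,c)+u(c,k)$, let $Q\subset\R^2_{++}$ be compact, and let $\mu=\min_Qg(\cdot,\cdot,1)$. By (\ref{BD}), there is $L\ge1$ such that $g<\mu$ when $(k,p)\in Q$ and $c>L$. Thus, on $Q$, the supremum is attained in $[0,L]$. It equals the maximum over $c\in[0,L]$ of $\max\{g,\mu\}$, which is finite and uniformly continuous on $Q\times[0,L]$.
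\end{proof}

\begin{lem}\label{L2}
Under Assumptions A--D, there is $N>0$ such that every relaxed pair from any $\bar k>0$ satisfies, with $z=\bar k+\beta$,
\begin{gather}
k(t)+\beta\le ze^{\gamma t},\qquad\int_0^\infty e^{-\gamma t}c(t)\,dt\le z/\delta,\label{BUDGET}\\
\int_0^\infty e^{-\rho t}\max\{u(c(t),k(t)),0\}\,dt\le Nz^\alpha.\label{UP}
\end{gather}
In particular, $J(k,c)\in[-\infty,Nz^\alpha]$ is well defined. Moreover, $\bar V(\bar k)$ is the supremum of $J$ over all relaxed pairs from $\bar k$.
\end{lem}

\begin{proof}
By (\ref{BD}), $\frac{d}{dt}[e^{-\gamma t}(k(t)+\beta)]\le-\delta e^{-\gamma t}c(t)$ a.e., and integration gives (\ref{BUDGET}). Hence $k(t)+\beta+c(t)\le ze^{\gamma t}(1+e^{-\gamma t}c(t)/z)$. Because $y^\alpha\le y$ for $y\ge1$,
\[e^{-\rho t}u(c(t),k(t))\le Mz^\alpha e^{-(\rho-\alpha\gamma)t}\bigl(1+e^{-\gamma t}c(t)/z\bigr).\]
This yields (\ref{UP}) with $N=M[(\rho-\alpha\gamma)^{-1}+\delta^{-1}]$.

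For the last claim, we let the discarded capital be consumed. At each $t$ where $\dot k(t)$ exists and $\dot k(t)\le F(k(t),c(t))$, put
\[\tilde c(t)=\max\{x\ge0\mid F(k(t),x)\ge\dot k(t)\},\]
and put $\tilde c=0$ on the remaining null set. Off that set, the maximum exists by (\ref{BD}), and
\[F(k(t),\tilde c(t))=\dot k(t),\qquad c(t)\le\tilde c(t)\le\delta^{-1}[\gamma(k(t)+\beta)-\dot k(t)].\]
Also, for $x\ge 0$, the inequality $\tilde c(t)\ge x$ is equivalent to $F(k(t),x)\ge\dot k(t)$, so $\tilde c$ is measurable. The upper bound shows that $\tilde c\in W$, for either choice of $W$. Thus $(k,\tilde c)$ is admissible, and $J(k,c)\le J(k,\tilde c)\le\bar V(\bar k)$.
\end{proof}

\subsection{Necessity of the HJB Equation}

\begin{thm}\label{T1}
Under Assumptions A--D, the value function $\bar V$ belongs to $\mathscr V$ and is a viscosity solution to $(\ref{HJB})$.
\end{thm}

\begin{proof}
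By Lemma \ref{L2}, we may work with relaxed pairs.

\step{1}{$\bar V$ is finite and concave.}

Given $\bar k>0$, choose $k_1\in\,]0,\bar k]$ and $c_1>0$ with $F(k_1,c_1)>0$, and then $v<0$ with $v\le F(\cdot,c_1)$ on $[k_1,\bar k]$. The pair $k(t)=\max\{\bar k+vt,k_1\}$, $c(t)\equiv c_1$ is relaxed, so
\begin{equation}\label{FIN}
-\infty<u(c_1,k_1)/\rho\le\bar V(\bar k)\le N(\bar k+\beta)^\alpha.
\end{equation}
The relaxed pairs form a convex set on which $J$ is concave. Hence $\bar V$ is concave.

\step{2}{$\bar V$ is a subsolution.}

By Subsection 2.4, it suffices to show that, wherever $\bar V'(k)$ exists,
\begin{equation}\label{SUB}
u(c,k)+v\bar V'(k)\le\rho\bar V(k)\quad\mbox{for all }c\ge0\mbox{ and }v\le F(k,c).
\end{equation}
By continuity, we may assume that $c>0$ and $v<F(k,c)$. For small $h>0$, following $(k+vt,c)$ on $[0,h]$ and then any relaxed pair from $k+vh$ gives a relaxed pair from $k$. Therefore
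\[\bar V(k)\ge\int_0^he^{-\rho t}u(c,k+vt)\,dt+e^{-\rho h}\bar V(k+vh).\]
Equality holds at $h=0$, and taking the right derivative there gives (\ref{SUB}).

\step{3}{$\bar V\in\mathscr V$.}

Letting $v\to-\infty$ in (\ref{SUB}) shows that $\bar V'\ge0$ wherever it exists, so $\bar V$ is nondecreasing. If it is not increasing, then by concavity it equals a constant $m$ on some half-line $[\bar k,\infty[$. Then (\ref{SUB}) and the monotonicity of $u$ give $u\le\rho m$ on $\R_+^2$. By (\ref{BUDGET}), a single constant $K>0$ bounds $\int_0^1c\,dt$ and $\int_0^1k\,dt$ for all relaxed pairs from $\bar k$. For each of them, Jensen's inequality on $[0,1]$ gives
\[m-J(k,c)=\int_0^\infty e^{-\rho t}[\rho m-u(c(t),k(t))]\,dt\ge e^{-\rho}[\rho m-u(K,K)].\]
The last expression is a positive constant, since $u(K,K)<u(K+1,K)\le\rho m$. This contradicts $\bar V(\bar k)=m$, so $\bar V$ is increasing.

Now let $\bar k>0$ be arbitrary. Applying (\ref{BUDGET}) to the pair $(k^+(\cdot,\bar k),0)$ and using (\ref{FIN}), we get
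\[\bar V\Bigl(\inf_{s\ge0}k^+(s,\bar k)\Bigr)\le\bar V(k^+(t,\bar k))\le N(\bar k+\beta)^\alpha e^{\alpha\gamma t}.\]
Since $\alpha\gamma<\rho$, (\ref{GC}) follows.

\step{4}{$\bar V$ is a supersolution.}

Suppose that $\varphi$ touches $\bar V$ from above at $\bar k$ and that $H(\bar k,\varphi'(\bar k))<\rho\bar V(\bar k)$. By Step 3, $\varphi'(\bar k)>0$. Put
\[\psi(x)=\varphi(x)+(x-\bar k)^2-\eta^2,\qquad I=[\bar k-\eta,\bar k+\eta].\]
For sufficiently small $\eta>0$, Lemma \ref{L1} gives $H(x,\psi'(x))\le\rho\psi(x)$ on $I$, while $\psi=\varphi\ge\bar V$ at the endpoints of $I$.

Take any admissible pair from $\bar k$, and let $\tau\le\infty$ be the first time at which $k(t)$ reaches an endpoint of $I$. For almost all $t<\tau$, we have $u(c(t),k(t))\le\rho\psi(k(t))-\psi'(k(t))\dot k(t)$. Hence, for finite $T\le\tau$,
\[\int_0^Te^{-\rho t}u(c(t),k(t))\,dt\le\psi(\bar k)-e^{-\rho T}\psi(k(T)).\]
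If $\tau=\infty$, let $T\to\infty$, noting that $\psi$ is bounded on $I$. If $\tau<\infty$, take $T=\tau$ and add the integral over $[\tau,\infty[$, which is at most $e^{-\rho\tau}\bar V(k(\tau))\le e^{-\rho\tau}\psi(k(\tau))$. In both cases, $J(k,c)\le\psi(\bar k)=\bar V(\bar k)-\eta^2$. As the pair was arbitrary, this contradicts the definition of $\bar V$.
\end{proof}

\subsection{Sufficiency of the HJB Equation}
Of Assumption 6 in \cite{H}, we keep only the final requirement.

\begin{ass}
For some $k_0>0$, the number $r=\inf_{c\ge0}D_{k,+}F(k_0,c)$ is larger than $\rho$. Here $D_{k,+}$ is the right derivative in $k$.
\end{ass}

By concavity, this implies that
\begin{equation}\label{MP}
F(y,c)-F(k,c)\ge r(y-k)\quad\mbox{for }0<k<y\le k_0\mbox{ and }c\ge0.
\end{equation}

\begin{lem}\label{L3}
Under Assumptions A--E, let $V$ be an increasing and concave viscosity solution to $(\ref{HJB})$, and let $k>0$. Then:
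\begin{enumerate}
\item[\rm(i)] $\rho V(k)\le H(k,p)$ for every $p\in\partial V(k)$, with equality for $p=D_+V(k)$.
\item[\rm(ii)] If $k<k_0$ and $c$ attains the supremum in $H(k,D_+V(k))$, then $F(k,c)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The supporting line with slope $p$ touches $V$ from above at $k$, which gives the inequality. For $h>0$, let $x_h$ minimize $V+w$ on $]k,k+h[$, where $w(x)=1/[(x-k)(k+h-x)]$. A constant minus $w$ touches $V$ from below at $x_h$, so $H(x_h,D_+V(x_h))\le\rho V(x_h)$. Letting $h\downarrow0$, we obtain $H(k,D_+V(k))\le\rho V(k)$.

(ii) Suppose that $F(k,c)\le0$. Take $y\in\,]k,k_0]$, and put $p=D_+V(k)$ and $q=D_+V(y)$, so that $0<q\le p$. By (i), the inequality $u(c,y)\ge u(c,k)$, and (\ref{MP}),
\begin{align*}
\rho p(y-k)&\ge\rho V(y)-\rho V(k)=H(y,q)-H(k,p)\\
&\ge qF(y,c)-pF(k,c)\ge q[F(y,c)-F(k,c)]\ge qr(y-k).
\end{align*}
Thus $\rho p\ge rq$. As $y\downarrow k$, we have $q\to p>0$, and so $\rho\ge r$, contrary to Assumption E.
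\end{proof}

\begin{prop}\label{P1}
Under Assumptions A--E, let $U$ and $V$ be increasing and concave viscosity solutions to $(\ref{HJB})$. If $U$ satisfies $(\ref{GC})$, then $U\le V$.
\end{prop}

\begin{proof}
Otherwise, $\Delta=U-V-\varepsilon$ is positive at some $\bar k>0$ for some $\varepsilon>0$. Write $k^+(t)=k^+(t,\bar k)$, fix $\ell$ with $0<\ell<\min\{k_0,\inf_tk^+(t)\}$, and consider $e^{-\rho t}\Delta(k)$ on the closed set
\[\{(t,k)\mid t\ge0,\ \ell\le k\le k^+(t)\}.\]
This function is positive at $(0,\bar k)$. It is at most $e^{-\rho t}[U(k^+(t))-V(\ell)]$, which tends to $0$ as $t\to\infty$. Hence it attains a positive maximum, say at $(s,x)$.

Put $p=D_+U(x)$ and $q=D_+V(x)$, and let $c$ attain the supremum in $H(x,p)$. By Lemma \ref{L3}(i),
\begin{equation}\label{KEY}
0<\rho\Delta(x)<H(x,p)-H(x,q)\le(p-q)F(x,c).
\end{equation}
The last two factors are therefore both positive or both negative.

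Suppose that both are positive. Then $D_+\Delta(x)=p-q>0$, so maximality forces $x=k^+(s)$. Moreover, $\dot k^+(s)=F(x,0)\ge F(x,c)>0$. The right derivative of $t\mapsto e^{-\rho t}\Delta(k^+(t))$ at $s$ is thus
\[e^{-\rho s}[(p-q)F(x,0)-\rho\Delta(x)],\]
which is positive by (\ref{KEY}). This contradicts maximality.

Suppose that both are negative. Lemma \ref{L3}(ii), applied to $U$, gives $x\ge k_0>\ell$, so maximality yields $D_-\Delta(x)\ge0$. Consequently,
\[D_-U(x)\ge D_-V(x)\ge q>p=D_+U(x),\]
and so $q\in\partial U(x)$. Lemma \ref{L3}(i) now gives $\rho U(x)\le H(x,q)=\rho V(x)$, which contradicts $\Delta(x)>0$.
\end{proof}

\begin{thm}\label{T2}
Under Assumptions A--E, and in particular under Assumptions 1--6 of \cite{H}, equation $(\ref{HJB})$ has exactly one viscosity solution in $\mathscr V$, namely $\bar V$.
\end{thm}

\begin{proof}
By Theorem \ref{T1}, $\bar V$ is such a solution. If $V$ is another, then Proposition \ref{P1} gives both $V\le\bar V$ and $\bar V\le V$.
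\end{proof}

\section{Examples}
\subsection{A Non-Smooth Fiscal Policy with Non-Smooth Utility}
The Keynesian rule of \cite[Subsection 4.2]{H} sets government spending equal to $B\max\{Af(k)-c,0\}$, where $0<A,B<1$. With depreciation rate $d\ge0$, the technology is
\[F(k,c)=\min\{f(k)-c,\ (1-AB)f(k)-(1-B)c\}-dk.\]
Let $f$ be continuous and concave on $\R_+$ and $C^1$ on $\R_{++}$, with $f(0)=0$ and $f'(\R_{++})=\R_{++}$. Since $D_{k,+}F(k,c)\ge(1-AB)f'(k)-d$, Assumptions C and E hold. Choose $k^*$ such that $\gamma=(1-AB)f'(k^*)-d$ lies in $]0,\rho[$. Then $(\gamma,B-1)\in\partial F(k^*,0)$.

Hence Theorem \ref{T2} applies to every continuous, increasing, and concave $u(c)$ with an upper bound of the form $au_\theta(c)+C$, where $a,\theta>0$. This includes kinked functions such as $u(c)=\min\{\log c,2\log c\}$, which \cite{H} excludes.

\subsection{The Borderline Case $r=\rho$}
The strict inequality in Assumption E cannot be replaced by a weak one. To see this, we adapt the Clairaut equation in \cite[Fact 2]{HOA}. Let $\rho=1$, $u(c,k)=2\sqrt c$, and $F(k,c)=k-c$. Assumptions A--D hold with $\theta=1/2$, and $r=\rho$. The HJB equation is $V=kV'+1/V'$, and $k^+(t,\bar k)=\bar ke^t$. For every $s>0$, the function
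\[V_s(k)=\begin{cases}\sqrt s+k/\sqrt s&\mbox{if }k\le s,\\ 2\sqrt k&\mbox{if }k\ge s\end{cases}\]
is a $C^1$ solution that belongs to $\mathscr V$.

\section{Discussion}
The theorem, the class $\mathscr V$, and Assumptions D and E are due to Hosoya \cite{HOA,H}, and so are several ideas in our proof. He bounds $F$ by a supporting plane in \cite[Lemma 4]{H}. For $F(k,c)=f(k)-c$, he proves concavity of the value function by letting consumption absorb the slack in the state equation \cite[Proposition 1]{HOB}, and Lemma \ref{L2} extends this device to general $F$. The statement of Lemma \ref{L3}(i) is a part of \cite[Lemma 7]{H}.

The insight that Assumption E prevents a small capital stock from falling is also his; it is Step 1 in the proof of \cite[Proposition 4]{H}. There, the HJB equation is differenced along a trajectory, so consumption varies together with capital. Controlling this variation is what calls for Alexandrov's theorem and for the smoothness part of his Assumption 6. In Lemma \ref{L3}(ii), we use the same consumption level at both points. This produces only an inequality, but it has the required direction. Proposition \ref{P1} then replaces the differential inclusion and the verification argument.

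Other ingredients come from the general theory. Steps 2 and 4 of Theorem \ref{T1} are the usual dynamic programming arguments, including the exit time and the quadratic perturbation; see \cite[Chapter III]{BCD} and Pham \cite[Chapter 4]{PH}. Examining a maximum of the difference of two solutions is the basic method of Crandall and Lions \cite{CL}, although concavity in one dimension spares us the doubling of variables. Lemma \ref{L3}(ii) plays the role of Soner's state-constraint boundary condition \cite{SO}, which appears in Achdou et al.\ \cite{AHLLM} as nonnegative saving at the borrowing limit. Here that condition is derived from the equation. A different approach to the uniqueness of convex solutions of stationary Hamilton--Jacobi equations, based on duality, is given by Goebel \cite{GO}.

\section{Concluding Remarks}
We have proved Hosoya's characterization of the value function under Assumptions A--E, using one-sided derivatives and elementary integral estimates. The only differential equation that the proof solves is the one in the definition of $\mathscr V$.

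Our argument does not construct an optimal path, but it has one consequence for the path constructed in \cite{H} under Assumptions 1--6. Corollary 1 of that paper proves optimality under one of three side conditions, and its concluding section asks for their removal. These conditions serve only to ensure that the payoff exists as a Lebesgue integral. By (\ref{UP}) it always does, so they can be dropped.

Finally, Lemma \ref{L3} and Proposition \ref{P1} rely on the order of the real line. We make no claim about models with several capital goods or with random shocks.

\end{document}
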